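# Optimization-Based Sampling for Nonlinear Hierarchical Inverse Problems in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization-based samplers aim to make a posterior draw about as cheap as one regularized solution of an inverse problem. We prove that this aim can be met for nonlinear hierarchical problems with informative data. We consider the recovery of a Schrödinger potential, and the deconvolution of a log-normal field, on a periodic grid with $n$ nodes. The prior is a Whittle–Matérn field of any smoothness $\nu>0$. The noise precision, prior precision and correlation length are unknown, and the number of data-informed directions grows as a power of $n$. For data generated by the model, our algorithm samples the joint posterior to total variation error $n^{-p}$, for any fixed $p$, in $O(n\log^Cn)$ operations and without an initial guess. This cost is optimal up to logarithmic factors. The main step is to use the randomize-then-optimize (RTO) map as a change of variables. In the new variables, after adding one auxiliary field, the gradient of the log-posterior is a small analytic perturbation of a linear map in the maximum norm.

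## 1. Introduction

A regularized solution of an inverse problem costs one optimization. A Bayesian solution requires draws from a distribution over a high-dimensional field, and over the hyperparameters that describe the noise and the prior. It is a basic question whether the second task is really more expensive than the first.

The RTO method [5] produces samples by solving randomly perturbed optimization problems. Bardsley and Cui [3] placed it inside Gibbs and pseudo-marginal chains, in order to carry hierarchical samplers for linear problems [1, 13] over to nonlinear ones. They observed that the pseudo-marginal chain is insensitive to mesh refinement. In their experiments, as in the theory of dimension-independent MCMC [4, 14], the data stay fixed. When the data improve, the number $r$ of informed directions grows. A single RTO weight then takes $r$ linearized solves and $O(r^3)$ further operations [4, Proposition 5], and these works do not bound the number of weights needed.

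The known guarantees for increasingly informative data are polynomial. Nickl and Wang [22] obtained such a guarantee for the Schrödinger model with a sufficiently smooth prior and fixed hyperparameters; see [8, 9] for other models. Wang [27] added a polynomial-time initialization for Darcy flow, with a subquadratic bound for point estimation. The Laplace approximation is justified when $r^2$ is small relative to the sample size [18]. The maps of [17] go beyond this range, using derivative tensors of increasing order. Samplers with weak dependence on dimension are available for strongly log-concave targets [11, 21], and [23] reaches subpolynomial query complexity with unrestricted computation between queries. Our posteriors need not be log-concave.

In this work we prove a nearly linear bound on the total arithmetic cost (Theorem 2.3). It includes initialization, all PDE solves and all three hyperparameters of [3], and it holds for arbitrarily rough Matérn priors. To our knowledge it is the first such bound for a nonlinear PDE posterior whose effective dimension grows polynomially. Our setting is periodic and average-case, whereas [22, 27] treat bounded domains and a fixed truth.

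Several ingredients are borrowed. These are MCMC in transported variables [2, 24], range invariance from deterministic regularization theory [16], auxiliary Gaussian fields in place of determinants [12, 19], and stochastic trace estimation [15]. We also use Hamiltonian Monte Carlo (HMC) with polynomial collocation [21, 11], and rejection sampling with Poisson products [6, 10]. The new structural result is Theorem 4.1. It shows that RTO variables make the hierarchical posterior nearly Gaussian in a sense that allows HMC to finish in a bounded number of trajectories.

Section 2 gives the model and the main theorem. Section 3 constructs the RTO map, and Section 4 analyzes and samples the transformed posterior. Section 5 completes the algorithm and the proof, and Section 6 discusses limitations. Technical proofs are in Appendix A.

## 2. Hierarchical Bayesian inverse problems

Let $d\in\{1,2,3\}$, and let $\Omega$ be the uniform grid with $n=L^d$ nodes on the unit torus. The norms $\|\cdot\|_p$ and the pairing $\langle\cdot,\cdot\rangle$ use normalized counting measure. Transposes, gradients and covariances refer to this pairing, which is extended bilinearly to complex fields. The finite difference Laplacian $\Delta$ has eigenvalues $-\chi_k$, where $\chi_k=4L^2\sum_i\sin^2(\pi k_i/L)\asymp|k|^2$ for integer $k\in(-L/2,L/2]^d$.

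### 2.1. Prior modelling

We use the prior
$$u\mid\delta,\gamma\sim\mathcal N\big(0,(\delta P_\gamma)^{-1}\big),\qquad P_\gamma=(\gamma-\Delta)^\beta,\qquad \nu:=\beta-d/2>0 .$$
The cases $\beta=1,2$ are periodic versions of the priors in [3]. The pair $(\lambda,\delta)$ has a product Gamma density truncated to a compact rectangle $\Theta\subset(0,\infty)^2$. Independently, $\gamma$ has any law $p_0(d\gamma)$ on $[\gamma_{\rm L},\gamma_{\rm R}]\subset(0,\infty)$.

### 2.2. Likelihood functions

**Definition 2.1.** The data satisfy $y\mid u,\lambda\sim\mathcal N(F(u),\lambda^{-1}\varepsilon^2I)$, with one of the following forward models.

- **(I) Deconvolution:** $F(u)=(1-\Delta)^{-a/2}e^u$, for any $a>0$.
- **(II) Schrödinger equation:** $F(u)$ solves $(e^u-\Delta)F(u)=1$. Here we set $a=2$.

Prior and likelihood have comparable weight at frequency $N=\varepsilon^{-1/(\beta+a)}$, so about $N^d$ directions are informed.

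**Assumption 2.2.** For a fixed $c_0>0$,
$$L^{c_0}\le N\le L^{1-c_0},\qquad (L/N)^{d/2-a}\le N^{\nu/5}.$$

The second condition is automatic when $a\ge d/2$, and hence in model (II). The first holds, for example, when the noise variance at each node is of order one, that is, when $\varepsilon^2=1/n$.

### 2.3. The joint posterior and the cost of sampling it

Let $(u^\dagger,\lambda^\dagger,\delta^\dagger,\gamma^\dagger,y)$ be drawn from the model, and let $\pi_y$ be the joint posterior of $(u,\lambda,\delta,\gamma)$. Define
$$\mathcal B_K=\big\{\|u^\dagger\|_\infty\le K,\ \operatorname{dist}((\lambda^\dagger,\delta^\dagger),\partial\Theta)\ge1/K\big\}.$$
Its probability tends to one as $K\to\infty$, uniformly in $n$. This follows from Dudley's entropy bound, since the increments of $u^\dagger$ have variance $O(|s-s'|^{\min(\nu,1)})$.

We charge unit cost for real arithmetic, rounding, elementary functions, a uniform or normal random number, and the distribution and quantile functions of $p_0(d\gamma)$.

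**Theorem 2.3.** *Fix $K,p\ge1$ and let Assumption 2.2 hold. There is a randomized algorithm that takes $y$ as input, uses at most $Cn\log^Cn$ operations, and returns $(u,\lambda,\delta,\gamma)$ with a law $\hat\pi_y$ satisfying*
$$\mathbb E\big[\mathbf 1_{\mathcal B_K}\,\|\hat\pi_y-\pi_y\|_{\rm TV}\big]\le Cn^{-p}.$$
*It solves $O(\log^2n)$ RTO equations and evaluates no Jacobian determinant. The constant $C$ is independent of $L$ and $\varepsilon$.*

Writing the output already takes $n$ operations.

Below, $n$ is large and $c,C$ are positive constants independent of $L$ and $\varepsilon$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. A map is *fast* if, for each fixed $p$, it can be evaluated to accuracy $n^{-p}$ in $O(n\log^Cn)$ operations. We use three standard facts.

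- **(F1)** A centred Gaussian field with pointwise variances at most $v$ has maximum norm at most $\sqrt v\log n$ w.o.p.
- **(F2)** For $b_j\ge0$ and independent standard normals $\xi_j$, we have $|\sum b_j(\xi_j^2-1)|\le2|b|_2\sqrt x+2|b|_\infty x$ with probability at least $1-2e^{-x}$ [20, Lemma 1].
- **(F3)** Suppose a statement about the true parameters and $y$ holds w.o.p. Then it holds w.o.p. under the posterior, for all $y$ outside a negligible set. This is Markov's inequality.

## 3. Randomize-then-optimize

Until Section 5.2 we work in the model where $\gamma=\gamma_{\rm L}$ is fixed, both in the prior and in the generation of the data.

### 3.1. The reference parameter

**Proposition 3.1.** *In $O(n\log n)$ operations one can compute $u_*$ and $(\lambda_*,\delta_*)\in\Theta$ from $y$ such that w.o.p.*
$$\|u_*-u^\dagger\|_\infty\le N^{-3\nu/4},\qquad|\lambda_*-\lambda^\dagger|+|\delta_*-\delta^\dagger|\le N^{-c}.\tag{3.1}$$
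*The triple $(u_*,\lambda_*,\delta_*)$ takes at most $\exp(N^{0.9d})$ values, and $(\lambda_*,\delta_*)$ takes at most $n^C$.*

*Proof.* See Appendix A.1. ∎

From now on we consider only data for which $\|u_*\|_\infty\le K+1$ and $\operatorname{dist}((\lambda_*,\delta_*),\partial\Theta)\ge1/(2K)$. This discards a negligible part of $\mathcal B_K$.

### 3.2. The linearized problem

Write $\|T\|_\diamond=\max(\|T\|_{1\to1},\|T\|_{\infty\to\infty})$. This norm is invariant under transposition and dominates $\|T\|_{2\to2}$.

**Proposition 3.2 (range invariance).** *We have $J:=\nabla F(u_*)=AM$, where $A$ is symmetric and invertible and $M$ is multiplication by a function with values in $[c,C]$. On a complex ball $\|h\|_\infty<c$,*
$$F(u_*+h)=F(u_*)+J\big(h+q(h)\big),$$
*where $q$ is holomorphic, $\|q(h)\|_\infty\lesssim\|h\|_\infty^2$ and $\|\nabla q(h)\|_\diamond\lesssim\|h\|_\infty$.*

*Proof.* In (I), take $A=(1-\Delta)^{-a/2}$, $M=e^{u_*}$ and $q(h)=e^h-1-h$. In (II), subtracting the equations for $u_*+h$ and $u_*$ gives
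$$A=-(e^{u_*}-\Delta)^{-1},\qquad M=e^{u_*}F(u_*),\qquad q(h)=(e^h-1)\frac{F(u_*+h)}{F(u_*)}-h .$$
The maximum principle gives $F(u_*)\asymp1$ and $\|A\|_\diamond\lesssim1$. By a Neumann series, $(e^{u_*+h}-\Delta)^{-1}$ is holomorphic and bounded in $\|\cdot\|_\diamond$ for small $h$. The bounds follow by differentiating $q$. ∎

Define
$$P=\delta_*P_{\gamma_{\rm L}},\quad G=\lambda_*\varepsilon^{-2}J^\top J,\quad\Sigma=(P+G)^{-1},\quad R=\Sigma G,\quad B=PR=(P^{-1}+G^{-1})^{-1},$$
and put $\kappa=N^{2\beta}$ and $S=(I+P/\kappa)^{-1}$. The operator $R$ is similar to the symmetric operator $\bar R=I-P^{1/2}\Sigma P^{1/2}$, and its eigenvalues $r_j$ lie in $(0,1)$.

**Proposition 3.3.** *The operators $\Sigma,R,B,S$ are fast, and*
$$\|\kappa\Sigma\|_\diamond+\|R\|_\diamond+\|B/\kappa\|_\diamond+\|S\|_\diamond\lesssim1,\qquad\operatorname{tr}R\asymp\operatorname{tr}R^2\asymp N^d .$$
*The laws $\mathcal N(0,\Sigma)$ and $\mathcal N(0,S/\kappa)$ have pointwise variances $O(N^{-2\nu})$.*

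*Proof.* See Appendix A.2. ∎

We represent the data by $z=u_*+J^{-1}(y-F(u_*))$. Then $F(u)-y=J(u+q(h)-z)$ for $u=u_*+h$.

**Proposition 3.4.** *With overwhelming probability,*
$$\|Rz-u_*\|_\infty+\|Bz\|_\infty/\kappa\lesssim N^{-3\nu/4},\tag{3.2}$$
$$\langle z,BR^iz\rangle=(1+O(N^{-c}))\operatorname{tr}R^i,\qquad i=0,1,2.\tag{3.3}$$

*Proof.* See Appendix A.3. ∎

### 3.3. The coupling equation

Put $\theta=(\delta_*/\delta,\lambda_*/\lambda)$ and $Z=\theta_1R+\theta_2(I-R)$. The linearized posterior covariance at $\theta$ is
$$\Sigma_\theta=(P/\theta_1+G/\theta_2)^{-1}=\theta_1\theta_2Z^{-1}\Sigma .$$
Define
$$R_\theta=\Sigma_\theta G/\theta_2=\theta_1Z^{-1}R,\qquad B_\theta=BZ^{-1}=Z^{-\top}B,\qquad T_\theta=(\theta_1\theta_2)^{1/2}Z^{-1/2}.$$
Since $R\Sigma=\Sigma R^\top$, we have $T_\theta\Sigma T_\theta^\top=\Sigma_\theta$. On a fixed small complex polydisc $\mathbb D$ about $\mathbf 1=(1,1)$, the powers of $Z$ are convergent power series in $Z-I$. Hence $R_\theta$, $B_\theta/\kappa$ and $T_\theta^{\pm1}$ are holomorphic and bounded in $\|\cdot\|_\diamond$ on $\mathbb D$.

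RTO with reference parameter $u_*$ equates $Pu/\theta_1+\lambda\varepsilon^{-2}J^\top(F(u)-y)$ to a draw from $\mathcal N(0,\Sigma_\theta^{-1})$. After multiplication by $\Sigma_\theta$, this reads
$$h+R_\theta\,q(h)=\bar h_\theta+T_\theta g,\qquad g\sim\mathcal N(0,\Sigma),\tag{3.4}$$
where
$$\bar h_\theta=R_\theta z-u_*=Rz-u_*+(\theta_1-\theta_2)Z^{-1}\Sigma Bz .$$
By (3.2), $\|\bar h_\theta\|_\infty\lesssim N^{-3\nu/4}$ on $\mathbb D$.

Set $\rho_u=N^{-0.7\nu}$. For $\theta\in\mathbb D$ and complex $g$ with $\|g\|_\infty<2\rho_u$, the map $h\mapsto\bar h_\theta+T_\theta g-R_\theta q(h)$ is a contraction of a fixed small ball in the maximum norm. Thus (3.4) has a unique solution $h(\theta,g)$ in that ball. It is holomorphic and satisfies $\|h\|_\infty\lesssim\rho_u$. We will not need global invertibility of the RTO map.

## 4. The full hierarchical model and RTO-within-HMC

### 4.1. Removing the determinants

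We now regard (3.4) as a change of variables from $u$ to $g$. Completing the square gives
$$\theta_1^{-1}\langle u,Pu\rangle+\theta_2^{-1}\langle u+q-z,G(u+q-z)\rangle=\langle g,\Sigma^{-1}g\rangle+\langle z-q,B_\theta(z-q)\rangle .$$
The Gaussian normalizing constants contribute $(\theta_1\theta_2)^{-n/2}$, and the Jacobian is $\det T_\theta/\det(I+R_\theta\nabla q)$. Their product is $\det Z^{-1/2}/\det(I+SX)$, where
$$X=S^{-1}R_\theta\nabla q(h)=(R_\theta+\theta_1B_\theta/\kappa)\nabla q(h),\qquad\|X\|_\diamond\lesssim\rho_u .$$

Introduce the auxiliary field $b=(I+SX)^{-1}b'$, with $b'\sim\mathcal N(0,S/\kappa)$ independent. Its conditional density contains the factor $\det(I+SX)$, which cancels the one above. The joint density of $(\theta,g,b)$ is therefore proportional to
$$\exp\Big(-\tfrac12\langle g,\Sigma^{-1}g\rangle-\tfrac\kappa2\langle b,S^{-1}b\rangle-V(\theta)-U(\theta,g,b)\Big),\tag{4.1}$$
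where
$$U=-\langle B_\theta z,q\rangle+\tfrac12\langle q,B_\theta q\rangle+\kappa\langle b,Xb\rangle+\tfrac\kappa2\langle Xb,SXb\rangle,$$
$$V=\tfrac n2\log\theta_2+\mathcal L(t)+\tfrac12\langle z,B_\theta z\rangle-\log p_0(\theta).$$
Here $p_0(\theta)$ is the hyper-prior density of $\theta$, $t=\theta_1/\theta_2-1$, and $\mathcal L(t)=\frac12\operatorname{tr}\log(I+t\bar R)$.

We replace the remaining determinant by the unbiased estimate
$$\hat{\mathcal L}(t)=\frac1{2n_{\rm tr}}\sum_{i=1}^{n_{\rm tr}}\langle\zeta_i,\log(I+t\bar R)\zeta_i\rangle,\qquad n_{\rm tr}=\lceil\log^8n\rceil,$$
with independent probes $\zeta_i\sim\mathcal N(0,I)$. Let $\mathcal E=\hat{\mathcal L}-\mathcal L$. Up to a factor $\pm\frac12$, the coefficient of $t^{j-1}$ in $\mathcal E'$ is the error in estimating $\operatorname{tr}\bar R^j$. Apply (F2) with $x=j\log^2n$, use $\operatorname{tr}\bar R^{2j}\lesssim N^d$, and sum over $j$. This gives, w.o.p.,
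$$|\mathcal E'(t)|\lesssim N^{d/2}/\log^2n\qquad\text{for all complex }|t|\le\tfrac12 .\tag{4.2}$$
We fix such probes and write $\hat V=V+\mathcal E$.

### 4.2. The posterior in RTO variables

Let $\rho_\theta=N^{-c_1}$, with $c_1>0$ sufficiently small. For $x=(\theta-\mathbf 1,g,b)$, put
$$\|x\|=\max\big(|\theta-\mathbf 1|_\infty/\rho_\theta,\ \|g\|_\infty/\rho_u,\ \|b\|_\infty/\rho_u\big).$$
Let $\mu$ be the probability measure with density proportional to (4.1) on the real ball $\|x\|\le1$. Define $\hat\mu$ in the same way with $\hat V$ in place of $V$. Set
$$\mathcal I=\nabla^2\hat V(\mathbf 1),\qquad\Gamma=\operatorname{diag}(\mathcal I^{-1},\Sigma,S/\kappa),\qquad\Phi=\hat V-\tfrac12(\theta-\mathbf 1)^\top\mathcal I(\theta-\mathbf 1)+U .$$
Then $\hat\mu\propto\exp(-\frac12\langle x,\Gamma^{-1}x\rangle-\Phi(x))$ on the ball.

**Theorem 4.1.** *There is $\alpha=N^{-c}$ such that the following hold for all data outside a negligible set.*

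*(a) $\Gamma$ is positive definite. The force $f=\Gamma\nabla\Phi$ is holomorphic on the complex ball $\|x\|<2$, and $\|f\|\le\alpha$ there.*

*(b) Under each of $\mu$, $\hat\mu$ and $\mathcal N(0,\Gamma)$, we have $\|x\|\le\alpha$ w.o.p. The law of $(\theta,u_*+h(\theta,g))$ under $\mu$ is at negligible total variation distance from the posterior.*

*(c) Under $\hat\mu$, the variable $t$ is within $N^{-d/2}\log n$ of its mean w.o.p.*

*Proof.* Choose $c_1$ so that $N^{-\nu/10}$, $N^{-d/2}\log n$ and the errors $N^{-c}$ in (3.1) and (3.3) are all $O(\rho_\theta^2)$.

*The nonlinear term.* Let $\theta\in\mathbb D$ and $\|g\|_\infty,\|b\|_\infty<2\rho_u$. Then $\|B_\theta z\|_\infty\lesssim\kappa\rho_u$ and $\|q\|_\infty+\|Xb\|_\infty\lesssim\rho_u^2$. Hence
$$|U|\lesssim\kappa\rho_u^3=N^{d-\nu/10}.\tag{4.3}$$
By Cauchy's estimate, $\nabla_\theta U$ obeys the same bound for $|\theta-\mathbf 1|_\infty<2\rho_\theta$.

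Now differentiate in a direction $\dot g$ with $\|\dot g\|_1=1$. We have $\dot h=(I+R_\theta\nabla q)^{-1}T_\theta\dot g$, so $\|\dot h\|_1\lesssim1$ and $\|\dot q\|_1\lesssim\rho_u$. By symmetry of second derivatives,
$$\dot Xb=S^{-1}R_\theta\,\big(\partial_\tau\nabla q(h+\tau b)\big|_{\tau=0}\big)\,\dot h .$$
Cauchy's estimate on $|\tau|=1$ gives $\|\dot Xb\|_1\lesssim\rho_u$. Every term of $\dot U$ pairs $\dot q$ or $\dot Xb$ with a field of maximum norm $O(\kappa\rho_u)$. By duality, $\|\nabla_gU\|_\infty\lesssim\kappa\rho_u^2$. The same bound holds for $\nabla_bU=\kappa(X+X^\top+X^\top SX)b$. By Proposition 3.3, both field components of $f$ have maximum norm $O(\rho_u^2)$.

*The hyperparameters.* The operator $R$ is self-adjoint for $\langle\cdot,B\,\cdot\rangle$. Let $z_j$ be the coordinates of $z$ in a corresponding orthonormal eigenbasis. With $v_j=\theta_1r_j+\theta_2(1-r_j)$,
$$V=\tfrac12\sum_j\big(\log v_j+z_j^2/v_j\big)-\log p_0(\theta),\qquad\sum_jr_j^iz_j^2=\langle z,BR^iz\rangle .$$
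Let $D=\operatorname{diag}(N^d,n)$. Differentiation, (3.3) and (4.2) show that $D^{-1}\nabla\hat V$ is bounded on $\mathbb D$ and is $O(\rho_\theta^2)$ at $\mathbf 1$. Moreover,
$$\mathcal I=\sum_j\big(z_j^2-\tfrac12\big)\begin{pmatrix}r_j\\1-r_j\end{pmatrix}\begin{pmatrix}r_j\\1-r_j\end{pmatrix}^{\!\top}+O(N^{d/2}).$$
Thus $\mathcal I_{11}\asymp N^d$, $|\mathcal I_{12}|\lesssim N^d$ and $\mathcal I_{22}\sim n/2$. Since $N^d=o(n)$, we get $\mathcal I\succeq cD$ and $|\mathcal I^{-1}D|\lesssim1$. Taylor's formula and (4.3) now show that the $\theta$-component of $f$,
$$\mathcal I^{-1}D\cdot D^{-1}\big(\nabla\hat V(\theta)-\mathcal I(\theta-\mathbf 1)+\nabla_\theta U\big),$$
is $O(\rho_\theta^2)$. Hence $\|f\|\lesssim\rho_u+\rho_\theta$, which proves (a).

*Localization.* By (3.1) and (F3), a posterior draw satisfies $|\theta-\mathbf 1|\lesssim\rho_\theta^2$ and $\|h\|_\infty\le N^{-3\nu/4}$ w.o.p. The field $g$ defined by (3.4) then has $\|g\|_\infty\lesssim N^{-3\nu/4}$, and $h=h(\theta,g)$ by uniqueness. By (F1), $\|b\|_\infty\le2\|b'\|_\infty\lesssim N^{-\nu}\log n$ w.o.p. Since $\mu$ is the extended posterior conditioned on the unit ball, this proves (b) for $\mu$. The claim for $\mathcal N(0,\Gamma)$ follows from (F1).

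*Concentration.* By (a) and Cauchy's estimate, the eigenvalues of $\Gamma\nabla^2\Phi$ have modulus at most $\alpha$ on the unit ball. Also $\nabla_\theta^2\mathcal E=O(N^{d/2})$. So the negative log-densities of $\mu$ and $\hat\mu$ have Hessians at least $\Gamma^{-1}/2$ on their convex support.

Under such a measure, every function $\psi$ that is 1-Lipschitz for the norm $\langle x,\Gamma^{-1}x\rangle^{1/2}$ satisfies $\mathbb Ee^{s(\psi-\mathbb E\psi)}\le e^{s^2}$ for all real $s$ [7]. Applying this to $cN^{d/2}t$ proves (c). Applying it to $\mathcal E(t)$ shows that $d\hat\mu/d\mu\propto e^{-\mathcal E(t)}$ is bounded in $L^2(\mu)$. Cauchy–Schwarz then gives (b) for $\hat\mu$. ∎

*Remark.* Heuristically, $U$ is a sum of $N^d$ weakly dependent terms of size $N^{-\nu}$. This suggests that RTO importance weights degenerate when $\nu<d/2$, as for the three-dimensional prior of [3]. We neither prove nor use this. Theorem 4.1 controls the force, and does not require the weights to be stable.

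### 4.3. RTO-within-HMC

We follow the Hamiltonian dynamics $\ddot x=-x-f(x)$ for a quarter period. When $f=0$, this forgets the initial position completely.

**Algorithm 1** (sampling from $\hat\mu$, with parameters $n_{\rm it}$ and $m$). Set $x_0=0$, repeat the following $n_{\rm it}$ times, and return $x_0$.

1. Draw $\xi\sim\mathcal N(0,\Gamma)$, and set $x(\tau)=0$ on $[0,\pi/2]$.
2. Perform $n_{\rm it}$ sweeps. In each, let $\tilde f$ be the polynomial interpolating $f(x(\tau))$ at the $m+1$ Chebyshev points, and replace the path by
$$x(\tau)=x_0\cos\tau+\xi\sin\tau-\int_0^\tau\sin(\tau-\sigma)\tilde f(\sigma)\,d\sigma .\tag{4.4}$$
3. Set $x_0=x(\pi/2)$.

**Proposition 4.2.** *Let $n_{\rm it}$ be fixed and $2\le m=O(\log n)$. The output of Algorithm 1 can be coupled with a draw from $\hat\mu$ so that, w.o.p., their distance in $\|\cdot\|$ is $O((5\alpha m)^{n_{\rm it}}+2^{-m})$. This remains true if each $\xi$ and each value of $f$ is computed with error at most $\alpha2^{-m}$.*

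*Proof.* See Appendix A.4. ∎

Any inverse polynomial accuracy therefore needs a bounded $n_{\rm it}$ and $O(\log n)$ evaluations of $f$, each involving one RTO equation.

### 4.4. Computational remarks

The force is fast on the real unit ball, for the following reasons.

- Solves with $e^u-\Delta$ are fast, because the FFT preconditioner $1-\Delta$ gives a bounded condition number. Hence $q$, its first two directional derivatives and their transposes are fast.
- The powers of $Z$, the function $\hat{\mathcal L}$ and their $\theta$-derivatives need $O(\log n)$ terms of a power series in $R$ or $\bar R$.
- Equation (3.4) is solved by fixed-point iteration.
- The chain rule for $\nabla U$ needs one application of $(I+R_\theta\nabla q)^{-\top}$, which is given by a Neumann series.

A draw from $\mathcal N(0,\Sigma)$ is $\Sigma(P^{1/2}\xi_1+\lambda_*^{1/2}\varepsilon^{-1}J^\top\xi_2)$, with independent standard Gaussian fields $\xi_1,\xi_2$. All these steps amplify errors by at most a power of $n$, so $O(\log n)$ iterations suffice in each inner loop.

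## 5. RTO-within-rejection

### 5.1. Correcting the trace estimate

We have $\mu\propto e^{\mathcal E(t)}\hat\mu$. Take one preliminary draw from $\hat\mu$, and call its $t$-value $t_0$. For each further draw $x$, generate $Q\sim\operatorname{Poisson}(2)$ and fresh independent copies $\tilde{\mathcal L}_1,\dots,\tilde{\mathcal L}_Q$ of the trace estimate. Let $Y_i$ be
$$(\hat{\mathcal L}-\tilde{\mathcal L}_i)(t)-(\hat{\mathcal L}-\tilde{\mathcal L}_i)(t_0),$$
clipped to $[-1,1]$. Accept $x$ with probability
$$\prod_{i=1}^Q\frac{1+Y_i}2 .\tag{5.1}$$

By Theorem 4.1(c), $|t-t_0|\le2N^{-d/2}\log n$ w.o.p. Condition on such $t$ and $t_0$. The unclipped variable has mean $\mathcal E(t)-\mathcal E(t_0)$ and bounded variance, and by (4.2) it is $O(1/\log n)$ w.o.p. Clipping therefore changes its mean negligibly. Averaging (5.1) gives the acceptance probability
$$\exp(\mathbb EY_1-1)=\exp\big(\mathcal E(t)-\mathcal E(t_0)-1\big)+\text{negligible}\ \ge\ \tfrac13 .$$
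So an accepted draw has law $\mu$, up to a negligible error. Truncating $Q$ at $\log n$ adds another negligible error.

### 5.2. Updating the correlation length

We use a quantitative form of the equivalence of Matérn laws in dimensions $d\le3$; compare [28]. Let $u_k$ be the coefficients of $u$ in the real orthonormal Fourier basis. Put
$$\xi_k^2=\delta(\gamma_{\rm L}+\chi_k)^\beta u_k^2,\qquad w_k=\Big(\frac{\gamma+\chi_k}{\gamma_{\rm L}+\chi_k}\Big)^\beta .$$
The log-ratio of the prior densities at $\gamma$ and $\gamma_{\rm L}$ is
$$\Lambda(\gamma;u,\delta)=\tfrac12\sum_k\big(\log w_k-(w_k-1)\xi_k^2\big).$$
In the model with $\gamma=\gamma_{\rm L}$, the $\xi_k^2$ are independent $\chi^2_1$ variables. Both $w_k-1$ and $\partial_\gamma w_k$ lie in $[0,C(1+|k|)^{-2}]$. Since $d\le3$,
$$\mathbb Ee^{2\Lambda}=\prod_k\Big(1+\frac{(w_k-1)^2}{2w_k-1}\Big)^{1/2}\lesssim1 .$$
By Cauchy–Schwarz, every event that was negligible above is also negligible in the full model.

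Let $m_0=N^{c_2}$ with $c_2>0$ small. Define $\Lambda_*(\gamma)$ from $\Lambda$ by keeping only $|k|\le m_0$, substituting $(u_*,\delta_*)$ for $(u,\delta)$, and rounding $\gamma$ to a grid of mesh $m_0^{-2d}$. Tabulating $\Lambda_*$ takes one FFT and $O(m_0^{3d})=O(n)$ further operations. We claim that w.o.p.
$$\sup_\gamma|\Lambda(\gamma;u^\dagger,\delta^\dagger)-\Lambda_*(\gamma)|\le1 .\tag{5.2}$$

It suffices to check this when $\gamma^\dagger=\gamma_{\rm L}$. The omitted sum vanishes at $\gamma_{\rm L}$. Its $\gamma$-derivative is $\frac12\sum_{|k|>m_0}\partial_\gamma w_k\,(w_k^{-1}-\xi_k^2)$, whose $L^j$ norm is $O_j(m_0^{-1/2})$ for every $j$, by (F2). Integration in $\gamma$ and Markov's inequality bound the supremum of the omitted sum by $1/2$ w.o.p.

In the retained sum, $\xi_k^2\le\log^2n$ w.o.p. By (3.1), substitution and rounding change it by
$$O\big(m_0^d\log^2n\,(N^{-c}+m_0^{2\beta}N^{-3\nu/4}+m_0^{-2d})\big)=o(1)$$
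when $c_2$ is small. This proves (5.2).

The full posterior is proportional to $e^\Lambda p_0(d\gamma)$ times the posterior with $\gamma=\gamma_{\rm L}$. We therefore propose $(u,\lambda,\delta)$ from the latter, and independently propose $\gamma$ from the law proportional to $e^{\Lambda_*}p_0(d\gamma)$. We accept with probability
$$\min\big(1,e^{\Lambda-\Lambda_*-1}\big).\tag{5.3}$$
By (F3), applied in both models, (5.2) holds w.o.p. under both the proposal and the target. Where it holds, the accepted law is proportional to $\pi_y$ and (5.3) is at least $e^{-2}$. The accepted draw thus has law $\pi_y$, up to a negligible error.

### 5.3. The complete sampler

**Algorithm 2** (sampling from $\pi_y$). Fix a large $p'$, and perform all computations to accuracy $n^{-p'}$.

1. Compute the reference parameter, the trace estimate and $\Lambda_*$. Run Algorithm 1 once to obtain $t_0$.
2. Run Algorithm 1 to obtain $x$. Accept it with probability (5.1), and otherwise repeat this step.
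3. Recover $(u,\lambda,\delta)$ from $x$ by (3.4), and propose $\gamma$. Accept with probability (5.3), and otherwise return to step 2.
4. Add independent normal noise with standard deviation $\sigma=n^{-p'/2}$ to each coordinate of $(u,\lambda,\delta)$.

The algorithm returns an arbitrary value if an operation is undefined or step 2 has been executed $C\log n$ times.

*Proof of Theorem 2.3.* The cost bounds follow from Propositions 3.1 and 4.2 and Section 4.4. For the error bound, fix data outside the negligible sets above, with $\|y\|_\infty\le n$.

Consider an ideal version of steps 1–3 that uses exact draws from $\hat\mu$ and exact solves. Each trial succeeds with probability bounded below, so $C\log n$ trials all fail with probability $O(n^{-p})$. By Theorem 4.1(b) and Sections 5.1–5.2, its output is within $O(n^{-p})$ of $\pi_y$ in total variation.

Couple the actual and ideal versions using Proposition 4.2 and common random numbers. In the rest of the proof, the exponents $C$ do not depend on $p'$. With overwhelming probability, the acceptance probabilities and the map $x\mapsto(u,\lambda,\delta)$ are $n^C$-Lipschitz on the unit ball. Except with probability $O(n^{C-p'})$, the two versions therefore make the same decisions, return the same $\gamma$, and differ by $O(n^{C-p'})$ in the other coordinates. After step 4 is applied to both, their laws differ by $O(n^{C-p'}/\sigma)$ in total variation.

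Finally, step 4 barely changes $\pi_y$. The posterior is concentrated on the set described by (3.1). Its log-density is $n^C$-Lipschitz in $(u,\lambda,\delta)$ on a fixed neighbourhood of that set, uniformly in $\gamma$. A translation of length at most $n\sigma$ therefore changes $\pi_y$ by $O(n^C\sigma)$ plus a negligible amount, and longer translations have negligible probability. Taking $p'$ large completes the proof. ∎

## 6. Discussion

For the models considered here, sampling the joint posterior costs as much as reading the data, up to logarithmic factors. This holds as the mesh is refined and the noise decreases together, and for every Matérn smoothness. The forward model enters only through Propositions 3.1–3.4 and the fast evaluation of $q$ and its derivatives, so the argument applies wherever these can be verified.

The theorem is asymptotic, and we have not optimized its constants or tested the algorithm numerically. It concerns periodic grids, Gaussian noise at every node, and data generated by the model. It does not cover Poisson data, Darcy flow in two or three dimensions, or a fixed worst-case truth. The last of these would require, among other things, a frequentist contraction theorem in the maximum norm to replace (F3).

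## Appendix A. Derivations and proofs

Let $\Pi_m$ be the Fourier projection onto $|k|_\infty\le m$, and let $W=y-F(u^\dagger)$ be the noise.

### A.1. Proof of Proposition 3.1

Let $\mathsf d_m(f)$ be the maximum-norm distance from $f$ to the range of $\Pi_m$. Gaussian tail bounds give, w.o.p. and for all $1\le m\le L$,
$$\|\Pi_mu^\dagger\|_\infty\le\log^{2/3}n,\qquad\|u^\dagger-\Pi_mu^\dagger\|_\infty\lesssim m^{-\nu}\log n .$$
In particular, $e^{\|u^\dagger\|_\infty}=n^{o(1)}$. Apply the Taylor polynomial of $\exp$ of degree $\lfloor\log n\rfloor$ to $\Pi_{m/\log n}u^\dagger$. The result has degree at most $m$ and the Taylor remainder is negligible. Hence $\mathsf d_m(e^{u^\dagger})\le n^{o(1)}m^{-\nu}$.

Put $v=e^{u^\dagger}$ in (I), and $v=e^{u^\dagger}F(u^\dagger)=1+\Delta F(u^\dagger)$ in (II). In both cases,
$$\mathsf d_m(v)\le n^{o(1)}m^{-\nu}.\tag{A.1}$$
To see this in (II), note that $n^{-o(1)}\le F(u^\dagger)\le n^{o(1)}$ by the maximum principle. Cauchy–Schwarz gives
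$$\mathsf d_m(F(u^\dagger))\le\Big(\sum_{|k|_\infty>m}\chi_k^{-2}\Big)^{1/2}\|v-\Pi_mv\|_2\lesssim m^{-1/2}\mathsf d_m(v).$$
Multiplying approximants of the two factors of $v$ yields $\mathsf d_{2m}(v)\le n^{o(1)}(m^{-\nu}+m^{-1/2}\mathsf d_m(v))$. Iterating this $\lceil2\nu\rceil$ times proves (A.1).

Let $\mathcal V$ be the tensor de la Vallée Poussin operator of order $m=\lceil N^{4/5}\rceil$. It reproduces degree $m$, has degree at most $2m$, and satisfies $\|\mathcal V\|_\diamond\le3^d$. Set
$$u_*=\log\big((1-\Delta)^{a/2}\mathcal Vy\big)\ \text{ in (I)},\qquad u_*=\log\frac{1+\Delta\mathcal Vy}{\mathcal Vy}\ \text{ in (II)},$$
with $u_*=0$ if this is undefined. The filtered noise terms have pointwise variance $O(\varepsilon^2m^{2a+d})=O(N^{-2\nu})$. With (A.1) and (F1), this gives $\|u_*-u^\dagger\|_\infty\le n^{o(1)}N^{-4\nu/5}$.

Before forming $u_*$, round the real Fourier coefficients of $\mathcal Vy$ to multiples of $n^{-C}$ in $[-n,n]$. For large $C$ this preserves the bound, and it leaves $\exp(O(N^{0.8d}\log n))$ possible values.

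For $m'=N^{c'}$ with $c'$ small, set
$$\frac1{\delta_*}=\frac{\langle\Pi_{m'}u_*,P_{\gamma_{\rm L}}\Pi_{m'}u_*\rangle}{\operatorname{rank}\Pi_{m'}},\qquad\frac1{\lambda_*}=\frac{\|(I-\Pi_{L/4})y\|_2^2}{\varepsilon^2\operatorname{rank}(I-\Pi_{L/4})}.$$
With $u^\dagger$ in place of $u_*$ and $W$ in place of $y$, (F2) gives errors $O(N^{-c})$. The first substitution costs $n^{o(1)}m'^{2\beta}N^{-3\nu/4}$. For the second, (A.1) gives
$$\varepsilon^{-2}\|(I-\Pi_{L/4})F(u^\dagger)\|_2^2\le n^{1+o(1)}(N/L)^{2\beta+2a}\le n^{1-c}.$$
Finally, round both estimates to multiples of $1/n$ and project onto $\Theta$. ∎

### A.2. Proof of Proposition 3.3

Put $H_1=P/\kappa$ and $H_2=\lambda_*^{-1}N^{-2a}A^{-2}$, so that $G/\kappa=MH_2^{-1}M$. Block elimination gives
$$\mathcal A:=\begin{pmatrix}H_1&M\\-M&H_2\end{pmatrix},\qquad\mathcal A^{-1}=\begin{pmatrix}\kappa\Sigma&-RM^{-1}\\M^{-1}R^\top&\kappa^{-1}M^{-1}BM^{-1}\end{pmatrix}.\tag{A.2}$$
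Let $\mathcal S=\operatorname{diag}\big((I+H_1)^{-1},(I+H_2)^{-1}\big)$. Then $\mathcal M=\mathcal A-\mathcal S^{-1}$ is a bounded pointwise multiplication, and
$$\mathcal A^{-1}=(I+\mathcal S\mathcal M)^{-1}\mathcal S .\tag{A.3}$$
We show that both factors are bounded on $L^2$ and $L^\infty$. Steps 1–3 take $A=(1-\Delta)^{-a/2}$ and use only $c\le M\le C$.

*Step 1: the $L^2$ bound.* Let $\mathcal Ax=f$ with $x=(x_1,x_2)$. Then
$$E:=\langle x_1,H_1x_1\rangle+\langle x_2,H_2x_2\rangle=\langle f,x\rangle\le\|f\|_2\|x\|_2 .$$
Each $H_i$ is bounded above on the range of $\Pi=\Pi_N$ and bounded below on its complement. So $\|(I-\Pi)x_i\|_2+\|\Pi H_ix_i\|_2\lesssim E^{1/2}$. The first equation gives
$$\Pi M\Pi x_2=\Pi f_1-\Pi H_1x_1-\Pi M(I-\Pi)x_2 ,$$
and the second gives an analogous identity for $x_1$. Since $\Pi M\Pi\succeq c\Pi$, we get $\|x\|_2\lesssim\|f\|_2+E^{1/2}$, and so $\|x\|_2\lesssim\|f\|_2$. Hence $(I+\mathcal S\mathcal M)^{-1}=I-\mathcal A^{-1}\mathcal M$ is bounded on $L^2$.

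*Step 2: kernels.* Each block of $\mathcal S$ is $\psi((\gamma'-\Delta)/N^2)$, where $\psi(t)=(1+c't^b)^{-1}$, $b\in\{\beta,a\}$ and $c',\gamma'\asymp1$. Subtract from $\psi$ a smooth cutoff equal to one near zero, and split the remainder dyadically. This writes the block as
$$\sum_{j\in\mathbb Z}\psi_j\big((\gamma'-\Delta)/N_j^2\big),\qquad N_j=2^jN,\qquad\|\psi_j\|_{C^{d+1}}\lesssim4^{-b|j|}.$$
Here $\psi_0$ includes the cutoff and is supported in $[0,4]$, and the other $\psi_j$ are supported in $[1/4,4]$. Only terms with $1\lesssim N_j\lesssim L$ are nonzero.

The $j$th symbol is periodic, is supported on $O(N_j^d)$ frequencies, and has differences of order $d+1$ of size $O(4^{-b|j|}N_j^{-d-1})$. Summation by parts bounds its kernel by $C4^{-b|j|}N_j^d(1+N_j|s|)^{-d-1}$. Consequently, for every $\eta>0$, the kernel $\mathsf k$ of $\mathcal S$ satisfies
$$|\mathsf k(s)|\le C_\eta N^d\mathbf 1\{|s|\le C_\eta/N\}+\mathsf k_\eta(s),\qquad\|\mathsf k_\eta\|_1\le\eta .\tag{A.4}$$
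In particular, $\|\mathcal S\|_\diamond\lesssim1$.

*Step 3: the $L^\infty$ bound.* We use a commutator argument in the manner of Sjöstrand [25]. Let $f=(I+\mathcal S\mathcal M)x$. For a constant $\ell\ge1$, put
$$\phi(s)=(1-N|s-s_0|/\ell)_+,\qquad[x]=\max_{s_0\in\Omega}(N/\ell)^{d/2}\|\phi x\|_2 .$$
By a covering argument, the $L^2$ norm of $x$ on any ball of radius $\ell/N$ is $O((\ell/N)^{d/2}[x])$. The function $\phi-\phi(\cdot+s)$ is supported on two such balls and is bounded by $\min(1,N|s|/\ell)$. Minkowski's inequality and (A.4) therefore give
$$(N/\ell)^{d/2}\|\mathcal S\mathcal M\phi x-\phi\,\mathcal S\mathcal Mx\|_2\lesssim(\eta+C'_\eta/\ell)\,[x].$$
Step 1, applied to $\phi x$, now yields $[x]\lesssim\|f\|_\infty+(\eta+C'_\eta/\ell)[x]$. Choose $\eta$ small and then $\ell$ large, so that $[x]\lesssim\|f\|_\infty$.

With $\ell$ fixed, (A.4) and Cauchy–Schwarz give $\|\mathcal S\mathcal Mx\|_\infty\le\frac12\|x\|_\infty+C[x]$. Since $x=f-\mathcal S\mathcal Mx$, we conclude that $\|x\|_\infty\lesssim\|f\|_\infty$.

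*Step 4: model (II).* Let $\tau=\lambda_*^{-1/2}N^{-2}$ and $\mathcal R_\pm=(I\pm i\tau(e^{u_*}-\Delta))^{-1}$, so that $(I+H_2)^{-1}=\mathcal R_+\mathcal R_-$. The argument of Step 2 bounds $\mathcal R^0_\pm=(I\pm i\tau(1-\Delta))^{-1}$ in $\|\cdot\|_\diamond$. A Neumann series then gives
$$\mathcal R_\pm=(I+O(N^{-2}))\,\mathcal R_\pm^0\tag{A.5}$$
in that norm. So $\mathcal S$ is within $O(N^{-2})$ of the operator already treated with $a=2$, and the bounds persist.

*Conclusion.* Equations (A.2)–(A.3) and the symmetry of $\Sigma$ and $B$ give the norm bounds. The operator $\mathcal S$ is fast, by the FFT and the series in (A.5). Since $I+\mathcal S\mathcal M$ has bounded condition number, gradient descent on the normal equations inverts it in $O(\log n)$ iterations. Thus $\mathcal A^{-1}$ is fast.

From $\Sigma^{-1}\succeq P$ and $\Sigma^{-1}\succeq c\kappa I$ we get $\Sigma\preceq CS/\kappa$. Since $2\beta>d$, we have $\operatorname{tr}S\lesssim N^d$. The pointwise variance of $\mathcal N(0,S/\kappa)$ is $\operatorname{tr}S/\kappa\lesssim N^{-2\nu}$, which gives both variance bounds.

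Next, $R=S(R+B/\kappa)$ gives $\operatorname{tr}R^2\le\operatorname{tr}R\lesssim N^d$. Finally, $I-\bar R\preceq CP/\kappa$. By the min-max principle, at least $cN^d$ of the $r_j$ exceed $1/2$. ∎

### A.3. Proof of Proposition 3.4

Write $z=z_0+q^\dagger$, where $z_0=u^\dagger+J^{-1}W$ and $q^\dagger=q(u^\dagger-u_*)$. By (3.1), $\|q^\dagger\|_\infty\lesssim N^{-3\nu/2}$. From (A.2),
$$\mathcal A^{-1}\begin{pmatrix}H_1u^\dagger\\Mq^\dagger+A^{-1}W\end{pmatrix}=\begin{pmatrix}u^\dagger-Rz\\\kappa^{-1}M^{-1}Bz\end{pmatrix}.$$
By (A.3), the bound (3.2) follows once we bound $(I-S)u^\dagger$ and $(I+H_2)^{-1}A^{-1}W$ by $N^{-3\nu/4}$. A union bound over its $n^C$ values lets us treat $(\lambda_*,\delta_*)$ as fixed. We also condition on $(\lambda^\dagger,\delta^\dagger)$.

The first field has covariance at most $CS/\kappa$. In (I), the second has pointwise variance at most
$$CN^{-2\beta}\sum_k\min\big(1,(N/|k|)^{2a}\big)\lesssim N^{-2\nu}\big(\log n+(L/N)^{d-2a}\big)\lesssim N^{-8\nu/5},$$
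by Assumption 2.2. In (II), it equals $(2i\tau)^{-1}(\mathcal R_+-\mathcal R_-)W$. By (A.5), it suffices to bound the fields $\tau^{-1}\mathcal R^0_\pm W$. These do not involve $u_*$ and have pointwise variance $O(\varepsilon^2N^{4+d})=O(N^{-2\nu})$. Now (F1) proves (3.2).

For (3.3), fix any one possible value of $(u_*,\lambda_*,\delta_*)$ and form $z_0$ with it. This field is centred Gaussian, with covariance
$$\theta_1^\dagger P^{-1}+\theta_2^\dagger G^{-1}=\big(\theta_1^\dagger R+\theta_2^\dagger(I-R)\big)B^{-1}.$$
Hence $\langle z_0,BR^iz_0\rangle$ has the law of $\sum_jr_j^i\big(\theta_1^\dagger r_j+\theta_2^\dagger(1-r_j)\big)\xi_j^2$. By (F2), it differs from its mean by more than $(\operatorname{tr}R^i)^{0.96}$ with probability at most $2\exp(-cN^{0.92d})$.

This survives a union bound over the $\exp(N^{0.9d})$ reference values. At the realized value, $\theta^\dagger=\mathbf 1+O(N^{-c})$, so (3.3) holds for $z_0$. Finally, $0\preceq BR^i\preceq B$ and $\langle q^\dagger,Bq^\dagger\rangle\lesssim\kappa N^{-3\nu}=N^{d-\nu}$. Cauchy–Schwarz transfers (3.3) to $z$. ∎

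### A.4. Proof of Proposition 4.2

By Cauchy's estimate, $f$ is $\alpha$-Lipschitz on the complex unit ball. Let $\|x_0\|\le1/8$ and $\|\xi\|\le\alpha$.

*Exact trajectories.* Consider (4.4) with $f(x(\sigma))$ in place of $\tilde f(\sigma)$, acting on holomorphic paths from $\{|\tau|<2\}$ to the unit ball. On this disc, $|\sin\tau|,|\cos\tau|<4$. The map therefore preserves this set of paths and is an $8\alpha$-contraction. Its fixed point is the exact trajectory, and it is $5$-Lipschitz in $x_0$. The endpoint
$$\Psi(x_0,\xi)=\xi-\int_0^{\pi/2}\cos\sigma\,f(x(\sigma))\,d\sigma$$
has norm at most $2\alpha$ and is $5\alpha$-Lipschitz in $x_0$.

*Collocation.* The disc contains the Bernstein ellipse of parameter $2$ for $[0,\pi/2]$. A function that is holomorphic and bounded by $\alpha$ in this ellipse has Chebyshev interpolation error at most $4\alpha2^{-m}$ [26, Theorem 8.2]. Testing against linear functionals extends this to vector-valued functions. The Lebesgue constant is at most $1+\frac2\pi\log(m+1)\le m$ [26, Theorem 15.2].

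A sweep thus preserves the real paths in the unit ball, contracts them by the factor $\alpha m$, and moves the exact trajectory by at most $4\alpha2^{-m}$. The permitted evaluation errors add $O(\alpha m2^{-m})$ per sweep. So the computed endpoint has norm at most $1/8$ and lies within $O((\alpha m)^{n_{\rm it}}+2^{-m})$ of $\Psi(x_0,\xi)$.

*Coupling.* Start an exact chain at $X_0\sim\hat\mu$, and drive it with the same velocities as Algorithm 1. By Theorem 4.1(b), w.o.p. $X_0$ and all the velocities have norm at most $\alpha$. On this event, each step multiplies the distance between the chains by at most $5\alpha$ and adds the collocation error. This gives the stated bound for the exact chain's final state.

The exact flow is injective, preserves volume and energy, and stays in the unit ball on this event. By induction, the law of each exact iterate, restricted to the event, is dominated by $\hat\mu$. Redefine the final state on the complementary event so that it carries the remaining mass of $\hat\mu$. It then has law $\hat\mu$ exactly. ∎

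## References

[1] S. Agapiou, J. M. Bardsley, O. Papaspiliopoulos and A. M. Stuart, *Analysis of the Gibbs sampler for hierarchical inverse problems*, SIAM/ASA J. Uncertain. Quantif. 2 (2014).

[2] J. Alenlöv, A. Doucet and F. Lindsten, *Pseudo-marginal Hamiltonian Monte Carlo*, arXiv:1607.02516.

[3] J. M. Bardsley and T. Cui, *Optimization-based MCMC methods for nonlinear hierarchical statistical inverse problems*, arXiv:2002.06358.

[4] J. M. Bardsley, T. Cui, Y. M. Marzouk and Z. Wang, *Scalable optimization-based sampling on function space*, arXiv:1903.00870.

[5] J. M. Bardsley, A. Solonen, H. Haario and M. Laine, *Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems*, SIAM J. Sci. Comput. 36 (2014).

[6] A. Beskos, O. Papaspiliopoulos and G. O. Roberts, *Retrospective exact simulation of diffusion sample paths with applications*, Bernoulli 12 (2006).

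[7] S. G. Bobkov and M. Ledoux, *From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities*, Geom. Funct. Anal. 10 (2000).

[8] J. Bohr and R. Nickl, *On log-concave approximations of high-dimensional posterior measures and stability properties in non-linear inverse problems*, Ann. Inst. Henri Poincaré Probab. Stat. 60 (2024).

[9] A. Castre and R. Nickl, *On gradient stability in nonlinear PDE models and inference in interacting particle systems*, arXiv:2601.10326.

[10] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin, *High-accuracy sampling for diffusion models and log-concave distributions*, arXiv:2602.01338.

[11] F. Chen, S. Chewi, J. Lu and M. S. Zhang, *Smoothed Picard Hamiltonian Monte Carlo*, arXiv:2609.06906.

[12] L. Ellam, H. Strathmann, M. Girolami and I. Murray, *A determinant-free method to simulate the parameters of large Gaussian fields*, arXiv:1709.03312.

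[13] C. Fox and R. A. Norton, *Fast sampling in a linear-Gaussian inverse problem*, SIAM/ASA J. Uncertain. Quantif. 4 (2016).

[14] M. Hairer, A. M. Stuart and S. J. Vollmer, *Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions*, Ann. Appl. Probab. 24 (2014).

[15] M. F. Hutchinson, *A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines*, Comm. Statist. Simulation Comput. 18 (1989).

[16] B. Kaltenbacher, *Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance*, arXiv:2209.12596.

[17] A. Katsevich and A. Katsevich, *High-dimensional Laplace asymptotics up to the concentration threshold*, arXiv:2602.23151.

[18] A. Katsevich and V. Spokoiny, *A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems*, arXiv:2509.07952.

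[19] P. M. Kielstra and M. Lindsey, *A gradient-based and determinant-free framework for fully Bayesian Gaussian process regression*, arXiv:2412.20884.

[20] B. Laurent and P. Massart, *Adaptive estimation of a quadratic functional by model selection*, Ann. Statist. 28 (2000).

[21] Y. T. Lee, Z. Song and S. S. Vempala, *Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities*, arXiv:1812.06243.

[22] R. Nickl and S. Wang, *On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms*, arXiv:2009.05298.

[23] OpenAI, *Subpolynomial query complexity for well-conditioned log-concave sampling*, preprint (2026), github.com/openai/math.

[24] M. D. Parno and Y. M. Marzouk, *Transport map accelerated Markov chain Monte Carlo*, SIAM/ASA J. Uncertain. Quantif. 6 (2018).

[25] J. Sjöstrand, *Wiener type algebras of pseudodifferential operators*, Séminaire Équations aux Dérivées Partielles, École Polytechnique (1994–1995).

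[26] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

[27] S. Wang, *Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability*, arXiv:2601.09007.

[28] H. Zhang, *Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics*, J. Amer. Statist. Assoc. 99 (2004).
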